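# Random Unsplittable Marriage Markets Can Have Large Cores but Few Liars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dean, Goemans, and Immorlica showed that jobs of different sizes can be assigned stably, without splitting, if each machine may exceed its capacity by one job. They asked whether short random preference lists give most agents a unique stable partner, as they do for unit sizes, and thereby remove the incentive to lie. We show that uniqueness fails. Take any two sizes and any common capacity such that more small jobs than large jobs are needed to saturate a machine. We construct markets with uniformly random job lists, of a sufficiently large constant length, in which all but an arbitrarily small fraction of the agents have more than one stable assignment. Even so, few agents can gain by lying. With $m$ machines, $O(m)$ jobs, and independent lists of constant length drawn from distributions that give each machine weight $O(1/m)$, the expected number of agents who can manipulate the job-proposing algorithm is $O(\sqrt m)$. An example with singles and couples shows that this bound is tight for jobs and for machines.

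## 1 Introduction

A clearinghouse that matches medical residents to hospitals must choose among the stable matchings, and it must rely on the participants to report their preferences honestly. The usual reassurance on both points is that a large market has a small *core*: almost everyone has the same partner in every stable matching. Immorlica and Mahdian [8] proved this for one-to-one markets in which one side draws lists of constant length from a common distribution and the other side has arbitrary preferences. Kojima and Pathak [11] extended their approach to hospitals with quotas. Ashlagi, Kanoria, and Leshno [2] found small cores in unbalanced markets with complete uniformly random lists.

A couple that wants two positions at one hospital does not fit these models. Dean, Goemans, and Immorlica [5] treat such a couple as a job of size two, and hospitals as machines. Their integral Gale-Shapley (GS) algorithm finds a stable assignment that overloads each machine by at most one job. They close with two questions. Are the same machines congested in every stable assignment? Does the theorem of Immorlica and Mahdian carry over?

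The worst case is known to be less well behaved than for unit sizes. Cseh and Dean [4] obtain only a weakened rural hospital theorem. The machines violate the law of aggregate demand, which Hatfield and Milgrom [6] connect to both that theorem and strategy-proofness. Kawase and Iwasaki [9] recover strategy-proofness for the jobs at the cost of multiplicative congestion. These results leave open what happens in a large random market. The large-market theorems for couples [1, 12] allow more general joint preferences but require a sublinear number of couples. Experiments in that model [14] often find more than one stable matching.

We prove three results.

1. **The core can involve almost everyone** (Theorem 1). Suppose all capacities are $c$ and the two sizes satisfy $\lceil c/p_1\rceil>\lceil c/p_2\rceil$. There are machine preferences and an open range of job densities for which all but $\varepsilon m$ agents have different job-optimal and machine-optimal assignments, with high probability. The jobs' lists are uniformly random, of any length above a constant that depends on $\varepsilon$ and the other parameters. The condition on the sizes is exact, since otherwise the market is an ordinary one with quotas.

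2. **Few agents can manipulate** (Theorem 2). Let sizes, capacities and complete machine rankings be arbitrary. Suppose $O(m)$ jobs independently draw lists of constant length from distributions with weights $O(1/m)$. Then $O(\sqrt m)$ agents, in expectation, can manipulate the job-proposing algorithm.

3. **The square root is necessary** (Theorem 3). Take sizes 1 and 2, capacity 2, and uniform lists of any fixed length $k\ge400$. For suitable numbers of jobs, $\Omega(\sqrt m)$ machines can manipulate in expectation, and the same holds for jobs. With unit sizes no job can ever manipulate.

Large cores were previously found in college admissions with several levels of funding [3] and in markets with geographically local preferences [15]. There, incentives to manipulate persist along with the large core. Our markets have neither contract terms nor geography. Their two extreme assignments are far apart, yet only a vanishing fraction of the agents can gain by lying.

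The proof of Theorem 2 follows rejection chains, as in [8, 11]. (Storms [16] studies this method for substitutable preferences; we have not been able to compare his hypotheses with ours.) The difficulty is that with sizes a chain can branch and spread through a constant fraction of the market. We control its average size by adapting the standard square-root bound on the total influence of a monotone function [13].

## 2 The Model

There are $n$ jobs and $m$ machines. Job $i$ has size $p_i$ and machine $j$ has capacity $c_j$, both positive integers. Every machine strictly ranks all jobs. Every job has an ordered list of $k$ acceptable machines.

### 2.1 Unsplit Assignment

An *assignment* places each job on one machine from its list or leaves it unassigned. A machine is *congested* if its load exceeds its capacity.

**Definition 1.** *An assignment is* stable *if*

*(i) removing the least preferred job from any nonempty machine $j$ leaves a load below $c_j$, and*

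*(ii) whenever job $i$ prefers machine $j$ to its assignment, the jobs on $j$ that rank above $i$ have total size at least $c_j$.*

Condition (i) is minimal congestion, in the form that the algorithm of [5] maintains. The definition in [5] also permits equality, so the assignments we construct are stable and minimally congested under either reading.

As in [5], machines compare sets of jobs lexicographically and have no use for further jobs once saturated. Precisely, a machine evaluates a set by keeping its best jobs up to and including the one that brings the load to at least $c_j$, or all of them if there is no such job. It then compares the kept sets lexicographically.

**Definition 2.** *An agent* can manipulate *if, when all others are truthful, some report gives it a strictly better outcome of the job-proposing algorithm than the truth does. A job may report any list. A machine may report any capacity and any ranking of any subset of the jobs. Sizes are public.*

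### 2.2 Two-Class Markets

Our examples have $n_t$ jobs of *class* $t\in\{1,2\}$. We write $p_1<p_2$ for the sizes of the two classes and $t'=3-t$ for the other class. All capacities equal $c$, so it takes $b_t=\lceil c/p_t\rceil$ jobs of class $t$ to saturate a machine.

Each job lists $k$ distinct machines, uniformly and independently of the other jobs. Of the machines, $m_t$ *favor* class $t$ and rank it above the other class, where $m_1+m_2=m$. Within a class, machine $j$ ranks jobs in decreasing order of independent *scores* $z_{ij}$, uniform in $[0,1]$. The scores are independent of the lists. By averaging, each of our lower bounds therefore also holds for some fixed machine preferences.

If $b_1=b_2$, every machine simply takes its best $b_1$ applicants and sizes play no role. Otherwise one rejection can lead to several.

*Example 1.* Let $c=2$, and call jobs of sizes 1 and 2 *singles* and *couples*. A machine that favors couples and holds two singles rejects both when a couple arrives. A machine that favors singles and holds a single and a couple rejects the couple when a second single arrives. Thus one displaced couple can displace two singles, which can displace two couples.

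## 3 The Gale-Shapley Algorithm

We use the standard fixed-point description of deferred acceptance (see [6]). Given a set of proposals, a proposal from $i$ to $j$ is *rejected* if the jobs that propose to $j$ and rank above $i$ have total size at least $c_j$. Otherwise it is *held*. A rejected proposal remains rejected when the set grows.

A set of proposals is *closed* if it contains each job's first proposal and, with each rejected proposal, that job's next proposal if there is one. The job-proposing algorithm of [5] adds required proposals one at a time until the set is closed, and outputs the held proposals. Write $A(G)$ for its final set in market $G$, and $T(G)$ for the number of rejected proposals in that set.

**Lemma 1.** *For every order of proposals, $A(G)$ is the least closed set, and the output is stable. Deleting jobs or cutting lists short can only shrink the set of proposals and the set of rejected proposals.*

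*Proof.* By induction, each proposal made belongs to every closed set. Each machine holds the shortest initial segment of its proposers that saturates it, or all of them if none does. This gives both conditions of Definition 1. Finally, the proposals of $A(G)$ that exist in the smaller market form a closed set there. □

In the machine-proposing algorithm of [5], a machine whose load is below capacity makes an offer to the next job in its ranking. The job accepts if the machine is on its list and is better than its current assignment. An assigned job never becomes unassigned.

This outcome is also stable. When a machine made its offer to the least preferred of its final jobs, it already held the others and was below capacity, which gives (i). If $i$ prefers $j$ to its final assignment, then $j$ never reached $i$ in its ranking, which gives (ii).

## 4 Markets with a Large Core

Let $m_t/m\to\varphi_t$ and put $\kappa_t=\varphi_tb_t$. If each machine takes only its favored class, there is room for about $\kappa_tm$ jobs of class $t$. We supply slightly more than this of each class. When machines propose, they fill up with their favored class and the surplus stays unassigned. When jobs propose, some machines hold a mixture, and we show that this makes room for almost everyone.

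Consider a machine that favors class $t$ and has received $X_1$ and $X_2$ proposals from the two classes. The numbers of jobs it holds from classes $t$ and $t'$ are

$$\min(X_t,b_t)\quad\text{and}\quad\min\big(X_{t'},w_t(X_t)\big),\qquad w_t(x)=\left\lceil\frac{(c-p_tx)^+}{p_{t'}}\right\rceil.\tag{1}$$

Now let $X_1,X_2$ be independent Poisson variables with means $s=(s_1,s_2)$. Define

$$\alpha_t=\mathbb E\,(b_t-X_t)^+,\qquad\beta_t=\mathbb E\min\big(X_t,w_{t'}(X_{t'})\big).$$

Averaged over the two kinds of machine, the expected number of class $t$ jobs held is

$$f_t(s)=\kappa_t-\varphi_t\alpha_t+\varphi_{t'}\beta_t.$$

**Lemma 2.** *If $b_1>b_2$, there are positive $\varphi_1,\varphi_2$ with sum 1, and a point $s$, such that $f_1(s)>\kappa_1$ and $f_2(s)>\kappa_2$.*

*Proof.* It suffices to find $s$ with $\beta_1\beta_2>\alpha_1\alpha_2$. We can then choose $\varphi_2/\varphi_1$ strictly between $\alpha_1/\beta_1$ and $\beta_2/\alpha_2$.

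We have $w_2(x)\ge(b_2-x)^+$ for all $x$, and $w_2(0)=b_1\ge b_2+1$. Hence $\omega=\mathbb E\,w_2(X_2)$ satisfies $\omega\ge\alpha_2+e^{-s_2}$. Fix $s_2$ so large that $\omega<1$. Then

$$\omega(1-e^{-s_2})\ge\alpha_2+e^{-s_2}(1-\omega)>\alpha_2.$$

Since $w_1(x)\ge1$ for $x<b_1$, we also have $\beta_2\ge(1-e^{-s_2})\Pr[X_1<b_1]$. As $s_1\to\infty$, we have $\beta_1\to\omega$ and $\Pr[X_1<b_1]/\alpha_1\to1$, because the term $X_1=b_1-1$ dominates both numerator and denominator. Thus $\beta_1\beta_2/\alpha_1>\alpha_2$ for large $s_1$. □

**Theorem 1.** *Suppose $b_1>b_2$. Take any $\varphi_1,\varphi_2,s$ satisfying Lemma 2, and any $\lambda_t$ with $\kappa_t<\lambda_t<f_t(s)$. For every $\varepsilon>0$ there is a constant $k_0$ such that the following holds.*

*Consider two-class markets with $m\to\infty$, $m_t/m\to\varphi_t$, $n_t/m\to\lambda_t$ and $k_0\le k\le m$. Let $x$ and $x'$ be the outcomes of the job-proposing and machine-proposing algorithms. With probability $1-e^{-\Omega(m)}$:*

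*(a) at most $\varepsilon m$ jobs and at most $\varepsilon m$ machines have the same assignment in $x$ and $x'$;*

*(b) $x$ leaves at most $\varepsilon m$ jobs unassigned, while $x'$ leaves at least $(\lambda_t-\kappa_t-\varepsilon)m$ jobs of each class $t$ unassigned;*

*(c) in $x'$, all but $\varepsilon m$ machines hold only jobs of their favored class.*

*Proof.* Set

$$L=s_1+s_2+1,\qquad\delta=\tfrac13\min_t(\lambda_t-\kappa_t),\qquad\eta=\min\Big(\tfrac12,\frac{\varepsilon}{6L}\Big),\qquad\zeta=\frac{\min(\delta,\varepsilon/3)}{3b_1}.$$

Call a pair $(i,j)$ *excellent* if $j$ favors the class of $i$ and $z_{ij}>1-\eta$. We show that $x$ has few excellent pairs and that $x'$ has few others. In this proof, "likely" means with probability $1-e^{-\Omega(m)}$.

*Jobs propose.* We defer the random choices, as in [10]. For each class, take an infinite sequence of independent uniform machines. A job that must propose reads new terms of its class's sequence, skipping machines it has already tried.

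Formula (1) remains correct if skipped terms are counted as proposals. Indeed, a skipped term names a machine that has already rejected a job of that class. After such a rejection, increasing the count of that class changes neither quantity in (1).

Let $N_1,N_2$ be independent Poisson variables with means $s_1m,s_2m$. The first $N_t$ terms of sequence $t$ give the machines independent Poisson counts with mean $s_t$. Apply (1) to these counts, and let $Y_t$ be the resulting total for class $t$. By the Chernoff and Hoeffding bounds, it is likely that $N_1+N_2\le Lm$ and that $Y_t>n_t$ for both $t$.

On this event the algorithm never reads beyond the two prefixes. Otherwise, consider the first moment it is about to do so, say in sequence $t$. It has read exactly $N_t$ terms of that sequence and at most $N_{t'}$ of the other. By (1), the number of class $t$ jobs held is nonincreasing in the counts of class $t'$. So at least $Y_t>n_t$ jobs of class $t$ are held, which is impossible.

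There are thus at most $Lm$ proposals, and at most $Lm/k$ jobs exhaust their lists. Each proposal has a fresh score, so it is likely that $x$ contains at most $2\eta Lm\le\varepsilon m/3$ excellent pairs.

*Machines propose.* For large enough $k_0$, the following is likely:

> For each $t$, every set of at least $\delta m$ jobs of class $t$ and every set of at least $\zeta m$ machines favoring $t$ contain an excellent pair $(i,j)$ with $j$ on the list of $i$.

To see this, fix the two sets. If a job lists $V$ of the machines, it lies in no such pair with probability $(1-\eta)^V$. Sampling with replacement can only increase the expectation of a convex function of the sample sum [7, Theorem 4]. Hence $\mathbb E(1-\eta)^V\le(1-\eta\zeta)^k$. Jobs are independent, so a union bound gives failure probability at most $2^{n+m+1}e^{-\eta\zeta k\delta m}$.

Call a machine *poor* once it has made an offer that is not excellent. A poor machine has already made all its excellent offers. As long as at most $2\lceil\zeta m\rceil$ machines are poor, the number of assigned jobs of class $t$ is at most

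$$b_tm_t+2b_1\lceil\zeta m\rceil\le(\kappa_t+3b_1\zeta)m\tag{2}$$

for large $m$. In particular, at least $\delta m$ jobs of each class are unassigned.

Suppose the number of poor machines reaches $2\lceil\zeta m\rceil$. At that moment at least $\zeta m$ of them favor the same class. By the property above, some unassigned job has received an offer from a machine on its list, which is impossible. So fewer than $2\lceil\zeta m\rceil$ machines ever become poor.

This proves (c). With (2) and $k_0\ge3L/\varepsilon$, it also proves (b). A pair common to $x$ and $x'$ is excellent or involves a poor machine, so there are at most $2\varepsilon m/3$ common pairs. A job with the same assignment in both lies in a common pair or is unassigned in $x$. A machine with the same assignment in both lies in a common pair or is empty in $x'$, and hence poor. This proves (a). □

*Example 2.* Take singles and couples, with $c=2$ and $\varphi_1=\varphi_2=\frac12$. Then $\kappa_1=1$ and $\kappa_2=\frac12$. The ratios $F_t=f_t/\kappa_t$ are

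$$F_1=(1+e^{-s_2})\big(1-(1+\tfrac{s_1}2)e^{-s_1}\big),\qquad F_2=(1-e^{-s_2})\big(1+(1+s_1)e^{-s_1}\big).\tag{3}$$

At $s_1=4$ and $e^{-s_2}=0.07$, both exceed $1.011$. So Theorem 1 applies to $1.01m$ singles and $0.505m$ couples.

By (c), at most $\varepsilon m$ machines are congested in $x'$. In $x$, the total load is at least $(2.02-3\varepsilon)m$ and no load exceeds 3, so at least $(0.02-3\varepsilon)m$ machines are congested. Thus even the number of congested machines varies by $\Omega(m)$ between stable assignments of a typical instance.

## 5 An Upper Bound on Manipulation

Theorem 1 rules out deriving honesty from uniqueness. We argue instead that an agent can manipulate only if a cascade of rejections returns to one of a few specified machines. Some cascades have linear size, but their average size is $O(\sqrt m)$.

**Theorem 2.** *Fix $k$ and $\rho\ge1$, and let $n\le\rho m$. Let the sizes, capacities and complete machine rankings be arbitrary and fixed in advance. Suppose each job $i$ independently forms its list by sampling $k$ machines without replacement from a distribution $D_i$, where $D_i(j)\le\rho/m$ for all $j$. Then each machine can manipulate with probability $O(m^{-1/2})$, and the expected number of jobs that can manipulate is $O(\sqrt m)$. The constants depend only on $k$ and $\rho$.*

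We may assume that $m$ is large. We may also draw the $k$ entries of each list independently from $D_i$. A job that returns to a machine is simply rejected again, and its size is counted there only once. Every profile of lists is at most $(1-k\rho/m)^{-kn}=O(1)$ times as likely in the original model as in this one, so upper bounds transfer. We use independent entries for the rest of this section.

**Lemma 3.** $\displaystyle\sum_i\mathbb E\,[T(G)-T(G-i)]=O(m^{3/2})$.

*Proof.* Let $I_i$ indicate that the first choice of $i$ is on no other job's list. Let $q_i=\mathbb E[I_i\mid G-i]$, the weight under $D_i$ of the machines that no other job lists. If $I_i=1$, then $T(G)=T(G-i)$. Therefore $\mathbb E[T(G)I_i]=\mathbb E[T(G-i)q_i]$. Writing $W=\sum_i(q_i-I_i)$, we obtain

$$\sum_i\mathbb E\big[q_i\,(T(G)-T(G-i))\big]=\mathbb E[T(G)W]\le kn\,\mathbb E|W|.\tag{4}$$

We have $\mathbb EW=0$. Changing one list entry changes $\sum_iI_i$ by at most 3 and each $q_i$ by at most $\rho/m$. The Efron-Stein inequality gives $\mathbb EW^2\le kn(3+\rho^2)^2$. So (4) is $O(m^{3/2})$.

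Next, $\mathbb Eq_i\ge(1-\rho/m)^{kn}\ge e^{-2k\rho^2}$. By McDiarmid's inequality, $q_i\ge\frac12e^{-2k\rho^2}$ except with probability $e^{-\Omega(m)}$. Since $0\le T(G)-T(G-i)\le kn$, the lemma follows. □

*Proof of Theorem 2.* First consider a job $i$. Whatever it reports, all proposals in $A(G-i)$ are made. So it cannot obtain a machine that would reject it given those proposals. If this excludes its whole list, it cannot manipulate.

Otherwise let $a$ be the first machine on its list that is not excluded. Job $i$ can manipulate only if $a$ rejects it in the truthful run. This requires another job to make a proposal to $a$ that lies outside $A(G-i)$.

Run the algorithm on $G-i$, reveal the list of $i$, and continue, revealing other entries only as they are used. Each further proposal by another job follows a new rejection, so there are at most $T(G)-T(G-i)$ of them. Each goes to $a$ with conditional probability at most $\rho/m$. Hence

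$$\Pr[i\text{ can manipulate}]\le\frac\rho m\,\mathbb E[T(G)-T(G-i)],$$

and Lemma 3 gives the bound for jobs.

Now fix a machine $j$. Let $S$ be the set of jobs that list it, and let $G^j$ be the market in which $j$ rejects everyone. The set $A(G^j)$ is closed under every report of $j$, so it contains all proposals made under that report. In particular,

$$A(G-S)\subseteq A(G)\subseteq A(G^j).$$

A truthful machine holds a best subset of its proposers. So $j$ can manipulate only if some $i\in S$ proposes to it in $G^j$ but not in $G$. This job is held in $G$ by a machine $a\ne j$ that rejects it in $G^j$. Hence some other job makes a proposal to $a$ that lies in $A(G^j)\setminus A(G-S)$.

Condition on the set $P$ of list positions, over all jobs, that contain $j$. The remaining entries are independent, and each takes any given value with probability at most $2\rho/m$. If the other job belongs to $S$, then two jobs of $S$ share a machine besides $j$. This has probability at most $2\rho k^2|S|^2/m$. If it lies outside $S$, we defer decisions as before, now with at most $k|S|$ target machines. Together these give

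$$\Pr[j\text{ can manipulate}\mid P]\le\frac{2\rho k|S|}{m}\Big(k|S|+\mathbb E\big[T(G^j)-T(G-S)\mid P\big]\Big).\tag{5}$$

Form a market $G'$ by deleting machine $j$ and refilling each list at its end with fresh draws from $D_i$ conditioned to avoid $j$. The law of $G'$ given $P$ does not depend on $P$. We have $T(G-S)=T(G'-S)$, and Lemma 1 gives $T(G^j)\le T(G')+k|S|$. For a fixed set $U$ of jobs, put $g(U)=\mathbb E[T(G')-T(G'-U)]$. The expectation in (5) is then at most $k|S|+g(S)$.

Lemma 3, with parameters $m-1$ and $2\rho$, applies to $G'$ with any fixed set of jobs deleted. Delete the jobs of an ordered $r$-tuple one at a time, and sum over all tuples of distinct jobs. For a constant $C$, this gives

$$r!\sum_{|U|=r}g(U)\le r\,n^{r-1}\,Cm^{3/2}.$$

Since $\Pr[S=U]\le(k\rho/m)^{|U|}$,

$$\mathbb E\big[|S|\,g(S)\big]\le C\sqrt m\,\sum_{r\ge1}\frac{r^2(k\rho^2)^r}{r!}=O(\sqrt m).$$

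Also $\mathbb E|S|^2=O(1)$. Averaging (5) over $P$ completes the proof. □

## 6 A Matching Lower Bound

We return to singles and couples, with $c=2$, $m$ even, and $m_1=m_2=m/2$. Fix $k\ge400$. Constants in this section may depend on $k$.

As jobs are added, the state in which almost everyone is assigned eventually collapses. We first locate the collapse within a window of $O(\sqrt m)$ jobs. Somewhere in that window, one proposal causes it with probability $\Omega(m^{-1/2})$. A machine can then gain by provoking that proposal, and a job can gain by preventing it.

### 6.1 The Threshold

Suppose each machine has received independent Poisson numbers of proposals from the two classes, with means $s=(s_1,s_2)$ and uniform scores. Let $r_t(s)$ be the probability that one more class $t$ proposal, with uniform machine and score, is rejected. This function is continuous and nondecreasing in $s$. The Mecke formula for Poisson processes gives $f_t=s_t(1-r_t)$.

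A proposal is held if it is the best one of the machine's favored class. Hence

$$1-r_t\ge\frac12\,\mathbb E\frac1{1+X_t}\ge\frac1{2(1+s_t)}.$$

Define

$$\sigma_t(s)=\sum_{\ell=0}^{k-1}r_t(s)^\ell,\qquad\Lambda_t(s)=\frac{s_t}{\kappa_t\sigma_t(s)}=\frac{F_t(s)}{1-r_t(s)^k}.$$

If $s_t\le24$, then $r_t^k\le(49/50)^{400}\le e^{-8}$. If $s_{t'}\ge8$, then (3) gives $F_t\le1+9e^{-8}<1.004$. When both hold, $\Lambda_t<1.005$. Applying this to each class in turn yields

$$\min_t\Lambda_t(s)\ge1.005\quad\Longrightarrow\quad s_1,s_2<8\ \text{ or }\ s_1,s_2>24.\tag{6}$$

Let $\theta^*$ be the maximum of $\min_t\Lambda_t$ over $[0,8]^2$, attained at $s^*$. Example 2 and the bound $F_1\le2$ show that $1.011\le\theta^*\le2.01$.

Write $\theta_t=n_t/(\kappa_tm)$. We only consider $\theta_t\in[1.01,2.1]$, so $n\le3.15m$. Call a market *calm* if $T\le17m$, and *hot* if couples make at least $23m$ proposals. At most $n$ proposals are held, so a hot market is not calm.

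**Lemma 4.** *There is a constant $C$ such that, for large $m$ and $\theta_1,\theta_2\in[1.01,2.1]$:*

*(a) the market is calm or hot with probability $1-e^{-\Omega(m)}$;*

*(b) if both $\theta_t\ge\theta^*+C/\sqrt m$, it is calm with probability at most $1/4$;*

*(c) if both $\theta_t\le\theta^*-C/\sqrt m$, it is calm with probability at least $3/4$.*

*Proof.* We work in a *free* model, where every list entry is an independent uniform machine with its own score. Here two proposals by one job to the same machine compete as if they came from different jobs. With probability at least a constant $\gamma_0>0$, no list repeats a machine, and conditioning on this gives the true model. So any event is at most $1/\gamma_0$ times as likely in the true model as in the free one.

For each class $t$ and position $\ell\le k$, take an independent Poisson process of rate $m$, with each point marked by a uniform machine and score. Whenever a class $t$ job makes its $\ell$th proposal, it uses the next point of process $(t,\ell)$. This generates the run of the free model.

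For $y\in[0,8]^{2k}$, consider the points of each process $(t,\ell)$ up to time $y_{t\ell}$. Let $N_{t\ell}(y)$ be their number. Let $R_{t\ell}(y)$ be the number of them that are rejected when all the points under consideration are proposals. Both are nondecreasing in $y$. With $s_t(y)=\sum_\ell y_{t\ell}$, we have

$$\mathbb EN_{t\ell}(y)=my_{t\ell},\qquad\mathbb ER_{t\ell}(y)=my_{t\ell}\,r_t(s(y)).$$

Let $\Delta$ be the supremum, over $y$, $t$ and $\ell$, of the absolute deviations of these variables from their means. We claim that

$$\mathbb E\Delta=O(\sqrt m),\qquad\Pr[\Delta>\varepsilon m]\le e^{-\Omega(m)}\ \text{ for each fixed }\varepsilon>0.\tag{7}$$

Group the machines into $m/2$ pairs, each with one machine of each kind. Every variable above is a sum of independent, identically distributed contributions from the pairs. A contribution is nondecreasing in $y$. It is bounded by the number $Z$ of points that the pair receives by time 8, which is Poisson with mean $32k$.

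Divide $[0,8]^{2k}$ into $O(h^{-2k})$ cubes of side at most $h$. Within a cube, a contribution lies between its values at the lowest and highest corners. These differ by at most $Z$, and they differ only if the pair receives a point in the corresponding time intervals, which has probability at most $4kh$. By Cauchy-Schwarz, their difference has $L_2$ norm $O(h^{1/4})$. Chernoff bounds at the corners, for a small fixed $h$, give the second part of (7).

For the first part we use the bracketing inequality [17, Theorem 2.14.2]. Suppose a class of functions is bounded in absolute value by $Z$, and can be covered by $B(u)$ pairs of lower and upper functions at $L_2$ distance at most $u\|Z\|_2$. Then the expected supremum of the deviations of sums over $N$ independent samples is

$$O\Big(\sqrt N\,\|Z\|_2\int_0^1\sqrt{1+\log B(u)}\,du\Big).$$

The cubes make $B(u)$ polynomial in $1/u$, so (7) follows.

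Now assume $\Delta\le\varepsilon m$, where $\varepsilon\le1/(400k^2)$. Each process has more than $n_t$ points by time 8, so the run uses no later point. Let $y_{t\ell}$ be the time of the last point used in process $(t,\ell)$, or 0 if there is none, and put $s=s(y)$. At termination,

$$N_{t1}(y)=n_t,\qquad N_{t,\ell+1}(y)=R_{t\ell}(y)\quad(\ell<k).$$

By induction, $|y_{t\ell}-\kappa_t\theta_tr_t(s)^{\ell-1}|\le(2\ell-1)\varepsilon$. Summing over $\ell$ and dividing by $\kappa_t\sigma_t(s)\ge\frac12$ gives

$$|\Lambda_t(s)-\theta_t|\le2k^2\varepsilon\le0.005.$$

Class $t$ makes $s_tm\pm k\varepsilon m$ proposals, so (6) shows that the market is calm or hot. If both $\theta_t>\theta^*+2k^2\varepsilon$, then $s\notin[0,8]^2$, and the market is hot.

Suppose instead that both $\theta_t\le\theta^*-2k^2\varepsilon$. Define

$$y^*_{t1}=\kappa_t\theta_t+\varepsilon,\qquad y^*_{t,\ell+1}=y^*_{t\ell}\,r_t(s^*)+2\varepsilon.$$

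Then

$$s_t(y^*)\le\kappa_t\theta_t\sigma_t(s^*)+k^2\varepsilon\le\kappa_t\theta^*\sigma_t(s^*)\le s^*_t.$$

Since $r_t$ is nondecreasing, it follows that $N_{t1}(y^*)\ge n_t$ and $N_{t,\ell+1}(y^*)\ge R_{t\ell}(y^*)$. The run therefore never uses a point beyond $y^*$. The first such use would need more than $n_t$ first proposals, or more than $R_{t\ell}(y^*)$ rejections among points within $y^*$. So there are at most $(16+2k\varepsilon)m$ proposals, and the market is calm.

Part (a) follows from (7) with $\varepsilon=1/(400k^2)$. For (b) and (c), use Markov's inequality to choose $C_1$ with $\Pr[\Delta>C_1\sqrt m]\le\gamma_0/4$. Then take $\varepsilon=C_1/\sqrt m$ and $C=3k^2C_1$. □

### 6.2 Manipulation at the Threshold

Given a calm market $H$, add a class $t$ job whose list is a single uniform machine, with a uniform score. Call this entry a *trigger* if the resulting market is not calm, and let $\pi_t(H)$ be the probability of a trigger. Put $\pi_t(H)=0$ if $H$ is not calm.

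We need one more observation. Each machine is on no list with probability at least $(1-k/m)^n$. By McDiarmid's inequality there is a constant $\gamma>0$ such that, with probability $1-e^{-\Omega(m)}$,

$$\text{at least }\gamma m\text{ machines that favor couples are on no list.}\tag{8}$$

**Lemma 5.** *For large $m$, there are a class $t$ and numbers $n_1,n_2$, with $\theta_1,\theta_2=\theta^*+O(m^{-1/2})$, whose random market $H$ satisfies $\mathbb E\,\pi_t(H)=\Omega(m^{-1/2})$.*

*Proof.* Pass from case (c) of Lemma 4 to case (b) by adding $O(\sqrt m)$ jobs in succession, building each new list one entry at a time. The probability of being calm falls by at least $1/2$ in $O(\sqrt m)$ steps. So some fixed step turns a calm market into one that is not calm with probability $\Omega(m^{-1/2})$.

Say this step appends a machine $a$ to the list of a class $t$ job $i$, and let $H^-$ be the market before the step. If $i$ does not use the new entry, nothing changes. If it does, the run continues exactly as if a separate job had made that proposal. Given $H^-$, the machine $a$ is uniform on at least $m-k$ machines. Hence $\mathbb E\,\pi_t(H^-)=\Omega(m^{-1/2})$.

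Let $H$ be the market once the list of $i$ is complete. If $a$ is on no list of $H^-$, then $T(H)=T(H^-)$, and Lemma 1 gives $\pi_t(H)\ge\pi_t(H^-)$. By (8),

$$\mathbb E\,\pi_t(H)\ge\gamma\,\mathbb E\,\pi_t(H^-)-e^{-\Omega(m)}.\qquad\square$$

**Theorem 3.** *Fix $k\ge400$. Consider two-class markets with sizes 1 and 2, capacity 2, and half of the machines favoring each class. For every large even $m$, there are $n_1,n_2=\Theta(m)$ such that the expected number of machines that can manipulate is $\Omega(\sqrt m)$. With one more couple, the expected number of jobs that can manipulate is $\Omega(\sqrt m)$.*

*Proof.* Take $H$ and $t$ from Lemma 5. Let $M$ be $H$ with one more job $i$ of class $t$, and let $M'$ be $M$ with one more couple $i'$. Write $j$ and $j'$ for the first two choices of $i'$. Let $E$ be the event that

- $H$ is calm;
- $j$ and $j'$ favor couples and receive no proposal in the run on $H$;
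- $j$ is also the first choice of $i$;
- $z_{ij}<z_{i'j}<\frac12$ and $z_{i'j'}<\frac12$.

On $E$, machine $j$ rejects $i$ in $M'$, so $i$ makes its second proposal. Suppose that entry is a trigger for $H$. Together with the proposals that the jobs of $H$ make in $M'$, it forms a closed set for $H$ with the trigger added. So $M'$ is not calm.

Fix $H$ satisfying (8). The second entry of $i$ is a trigger with probability $\pi_t(H)$. Given this, the first choice of $i$ favors couples and is on no list of $H$ with probability at least $\gamma/2$. Job $i'$ has the same first choice with probability $1/m$. Its second choice is another such machine with probability at least $\gamma/2$. The scores are as required with probability $1/16$. Therefore

$$\Pr[E\text{ holds and }M'\text{ is not calm}]=\Omega(m^{-3/2}).\tag{9}$$

We next show that the collapse often reaches both $j$ and $j'$. Run $M'$ by first completing the run on $H$, then letting $i$ and $i'$ propose, and then continuing by a fixed rule. Reveal the lists and scores of $i$ and $i'$ when they enter, and all other entries and scores only when used. Let $\tau$ be the first time the number of rejections exceeds $17m$. The event in (9) is determined by the history up to $\tau$, and at most $17m+n+1\le21m$ proposals have been made by then.

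Call a proposal after $\tau$ *eligible* if it is made by a couple of $H$ that has not yet proposed to $j$ or $j'$. Given the past, an eligible proposal goes to $j$ with a score above $\frac12$ with probability at least $1/(2m)$. The same holds for $j'$.

Use the first $m/2$ eligible proposals as trials for $j$, and the next $m/2$ as trials for $j'$. If the run ends early, complete the sequence with independent artificial trials of success probability $1/(2m)$. Given the history up to $\tau$, both groups contain a success with probability at least $(1-e^{-1/4})^2$.

Artificial trials are rarely needed. Except with probability $e^{-\Omega(m)}$, the market $M'$ is calm or hot, by Lemma 4(a), and no machine is on more than $m/(10k)$ lists, by a Chernoff bound. In that case, on the event in (9), couples make at least $2m$ proposals after $\tau$. At most $m/5+2k$ of these are ineligible.

Let $E^*$ be the event that $E$ holds and that, in $M'$, each of $j$ and $j'$ receives a proposal with score above $\frac12$ from a couple of $H$. We have shown that

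$$\Pr[E^*]=\Omega(m^{-3/2}).$$

*Jobs.* On $E^*$, the truthful couple $i'$ is rejected by both $j$ and $j'$. Suppose it swaps its first two choices. After the run on $H$, job $i$ is held by $j$ and $i'$ is held by $j'$, and the algorithm stops. So $i'$ can manipulate in $M'$.

By symmetry, the corresponding event has the same probability for any choice of a couple as $i'$ and another job of class $t$ as $i$. For fixed $i'$ these events are disjoint, since $i$ is the only other job with the same first choice. Each of the $\Theta(m)$ couples can therefore manipulate with probability $\Omega(m^{-1/2})$.

*Machines.* On $E^*$, the truthful outcome of $M$ gives $j$ only the job $i$. Suppose $j$ truncates its ranking to the couples with score above $z_{i'j}$. Follow the run on $M'$ up to the first proposal to $j$ from such a couple. Until then, $i'$ is held by $j$ and every other proposal to $j$ is rejected. Omitting $i'$ thus gives a valid start of the run on $M$ with the truncated ranking. So $j$ ends with a couple that it ranks above $i$, and it can manipulate in $M$.

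Let $B_i$ be the event that, in $M$, the first choice of $i$ can manipulate and is the first choice of no other job. The event $E^*$ implies $B_i$. It also implies that $i'$ has the same first choice as $i$, which has probability $1/m$ given $M$. Hence

$$\Pr[B_i]\ge m\Pr[E^*]=\Omega(m^{-1/2}).$$

By symmetry this holds for all $\Theta(m)$ jobs of class $t$. The jobs for which $B_i$ holds have distinct first choices, so summing over $i$ completes the proof. □

In this example the machine obtains a higher-ranked job that fills it exactly. The lower bound therefore does not depend on how machines feel about congestion.

## 7 Conclusion

The small-core theorem does not extend to unsplittable stable assignment, even with uniformly random lists and only two sizes. Its consequence for incentives does extend, for lists of constant length drawn with weights $O(1/m)$. Over such markets, the largest expected number of manipulators is $\Theta(\sqrt m)$ once $k\ge400$ and $\rho\ge4$. Two questions remain.

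**Skewed popularity:** The theorem of [8] allows an arbitrary common distribution over machines, which Theorem 2 does not cover. Does the fraction of manipulators still vanish in that generality?

**Very short lists:** Our examples use lists of large constant length, and we have not optimized the constants. What is the shortest length for which singles and couples with uniform lists can give a constant fraction of the agents several stable assignments?
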